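# Four Products per Singular Value: The Limit of Per Vector Guarantees for Approximate SVD

Claude

*Autonomous unpublished manuscript*

## Abstract

Musco and Musco showed that Block Krylov Iteration finds $k$ approximate singular vectors, each losing at most $\epsilon\sigma_{k+1}^2$ in variance. We ask how far down the spectrum this error scale can be moved.

Fix $\delta>0$, let $\ell$ be large, and let the dimension $d$ be at least a large power of $\ell$. We prove that every adaptive randomized algorithm needs $(4-\delta)\ell$ matrix-vector products to replace $\sigma_{k+1}$ by $\sigma_{\ell+1}$. The constant is exact: $4\ell+O(k\log(d/\epsilon)/\sqrt\epsilon)$ products suffice, where for $k>1$ the algorithm is told $\sigma_{\ell+1}>0$.

This is one point on a general tradeoff. Fix $\alpha,\gamma>0$, and suppose that $\sigma_1^2\in[\frac12,1]$ and $\sigma_{\ell+1}^2\le\rho=d^{-1/\gamma}$. For $\ell$ and $d$ as above, error $\rho^\alpha$ in the top vector requires $(c-\delta)\ell$ products, where $c=\min\{2+2\alpha,\max\{2,1+\alpha+\gamma/2\}\}$. Krylov iteration attains this constant when $\gamma\ge2+2\alpha$ and $\log d=o(\ell)$. For smaller $\gamma$, a debiased form of Simultaneous Iteration attains a constant of at most $c+1$.

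## 1 Introduction

Let $A\in\mathbb R^{d\times d}$ have singular values $\sigma_1\ge\dots\ge\sigma_d$. For principal component analysis, Musco and Musco [1] proposed asking for orthonormal vectors $z_1,\dots,z_k$ with

$$\text{Per Vector Error:}\qquad \big|\sigma_i^2-\|A^Tz_i\|^2\big|\le\epsilon\,\sigma_{k+1}^2\quad\text{for all }i\le k.\tag{1}$$

Their Block Krylov Iteration achieves (1) with $O(k\log d/\sqrt\epsilon)$ products with $A$ and $A^T$, whatever the gaps in the spectrum.

The strength of (1) is its right-hand side, which measures error against the noise rather than the signal. But $k$ is only the number of components requested. If the data have $\ell\gg k$ strong directions, the noise begins at $\sigma_{\ell+1}$, and one would want

$$\text{Level }\ell\text{ Error:}\qquad \big|\sigma_i^2-\|A^Tz_i\|^2\big|\le\epsilon\,\sigma_{\ell+1}^2\quad\text{for all }i\le k.\tag{2}$$

We study the cost of (2). An algorithm may request exact products $Ax$ and $A^Ty$, adaptively and at random. All other computation is free.

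### 1.1 Prior Work

Lower bounds in this model have focused on the target rank, accuracy and dimension. Examples are Simchowitz, El Alaoui and Recht [2] for PCA, and Bakshi and Narayanan [3] and Zhang et al. [4] for low-rank approximation.

The closest result is due to Braverman, Hazan, Simchowitz and Woodworth [5]. They show that an accurate extreme eigenvalue of an $\ell\times\ell$ Wishart matrix costs nearly $\ell$ products, at small failure probability. Padding with zeros gives a bound of about $\ell$ for (2), and we know of no larger one in terms of $\ell$. No rank $\ell$ instance can give more than $2\ell$, since that many products recover the matrix.

Chewi et al. [6] simulate adaptive algorithms by block Krylov methods; see also [3, 7]. Their simulation turns $m$ products into about $m^2$, which loses too much for our question.

## 2 Our Results

### 2.1 Main Result

Let $\mathcal A(d,\ell,\rho)$ be the set of $d\times d$ matrices with $\frac12\le\sigma_1^2\le1$ and $\sigma_{\ell+1}^2\le\rho$. Define

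$$c(\alpha,\gamma)=\min\big\{2+2\alpha,\ \max\{2,\ 1+\alpha+\gamma/2\}\big\}.$$

**Theorem 1 (Main Theorem).** For all $\alpha,\gamma,\delta,\beta>0$ there is a $C$ with the following property. Let $\ell\ge C$, $d\ge\ell^C$ and $\rho=d^{-1/\gamma}$. There is a distribution on $\mathcal A(d,\ell,\rho)$ under which any algorithm making at most $(c(\alpha,\gamma)-\delta)\ell$ products has probability at most $\beta$ of returning a unit vector $z$ with

$$\sigma_1^2-\|A^Tz\|^2\le\rho^\alpha.\tag{3}$$

The value of $\sigma_{\ell+1}$ is constant under this distribution.

Taking $\alpha=\frac{1-2u}{1+2u}$ and $\gamma=\frac4{1+2u}$ gives $\rho^\alpha=d^u\rho$ and $c=\frac4{1+2u}$. Looking only at $z_1$, we obtain:

**Corollary 2 (Per Vector Lower Bound).** Fix $u\in[0,\frac12)$ and $\delta,\beta>0$. There is a $C$ such that, for $\ell\ge C$, $d\ge\ell^C$ and any $k$, achieving (2) with $\epsilon=d^u$ and probability above $\beta$ on every input requires more than $(\frac4{1+2u}-\delta)\ell$ products. This holds even if $\sigma_{\ell+1}$ is given.

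So with $(4-\delta)\ell$ products one cannot even guarantee error $d^{\delta/16}\sigma_{\ell+1}^2$.

### 2.2 Matching Algorithms

**Theorem 3 (Upper Bounds).** Let $\epsilon\in(0,\frac12]$, $k\le\ell<d$, and $\rho>0$ with $\sigma_{\ell+1}^2\le\rho$. Each statement holds with probability at least $99/100$.

1. For $\alpha>0$, Block Krylov Iteration with $k=1$ has error at most $\epsilon\sigma_1^2(\rho/\sigma_1^2)^\alpha$ after $(2+2\alpha)\ell+O_\alpha(\log(d/\epsilon)/\sqrt\epsilon)$ products. It need not know $\rho$.
2. Given $\rho$, one can find $k$ orthonormal vectors, each with error at most $\epsilon\rho$, using $4\ell+O(k\log(d/\epsilon)/\sqrt\epsilon)$ products.
3. For parameters as in Theorem 1, with $C$ large enough, Algorithm 1 achieves (3) on every matrix in $\mathcal A(d,\ell,\rho)$ using $\lfloor2+\alpha+\gamma/2\rfloor\,\ell+O_{\alpha,\gamma}(1)$ products.

> **Algorithm 1: Debiased Simultaneous Iteration**
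>
> 1. Set $j=\lfloor\alpha+\gamma/2\rfloor+1$ and $\xi=60(\ell+1)\sqrt d\,\rho^j$. Draw $X_0\sim\mathcal N(0,1)^{d\times(\ell+1)}$.
> 2. Compute $X_1=AX_0,\ X_2=A^TX_1,\dots,X_{j+1}$, alternating $A$ and $A^T$.
> 3. For $i=j,j+1$, set $\hat Y_i=X_i^TX_i-\lambda_{\min}(X_i^TX_i)I$.
> 4. Find a unit $w$ maximizing $\phi(w)=w^T(\hat Y_{j+1}-\xi I)w\,/\,w^T(\hat Y_j+2\xi I)w$.
> 5. Let $J$ be the least odd integer with $J\ge2j+\gamma$. Continue the iteration on a single vector to obtain $X_Jw$, and return it normalized.

Suppose $\log d=o(\ell)$. The upper and lower constants agree when $\gamma\ge2+2\alpha$ and when $\alpha+\gamma/2<1$. Elsewhere they differ by at most one, and the difference tends to zero as $\alpha+\gamma/2$ increases to an integer. We do not close this intermediate gap.

### 2.3 Comparison to Classical Bounds

Parts 1 and 2 of Theorem 3 certify our constant and use known ideas. Placing polynomial roots at unwanted eigenvalues is classical [10], and separating eigenvalues by a random perturbation follows [8]. Related bounds in [8, 9] multiply $\ell$ by logarithms of inverse gaps. Using the smallest eigenvalue as a noise estimate, as in Algorithm 1, is familiar from signal processing [11].

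Theorem 1 borrows the Wishart hard edge and its Schur complements from [5]. It borrows lazy sampling of rotations and the passage to moments from [6]. The new ingredient is Lemma 7, which handles the particular space an algorithm explores without enlarging it to a full block Krylov space.

## 3 Background and Intuition

### 3.1 Two Ways to Resolve a Cluster

Suppose $AA^T$ has $\ell$ eigenvalues within $h\approx\rho^\alpha$ of $1$, with the rest spread over $[0,\rho]$.

One long Krylov sequence can isolate the top eigenvalue by placing about $\ell$ roots in the cluster. That polynomial has size $h^{-\ell}$ on the tail, and $\alpha\ell$ more powers are needed to compensate. Each degree costs two products, for a total of $(2+2\alpha)\ell$.

Alternatively, one can run $\ell$ short sequences and compare their Gram matrices at steps $j$ and $j+1$. The tail contributes a multiple of the identity, plus fluctuations of size $\sqrt d\,\rho^j$. The cluster is resolved when these fall below $h$, which takes about $1+\alpha+\gamma/2$ products per sequence.

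### 3.2 Ruling Out Everything Else

A general algorithm can start, stop and mix sequences. We record its queries as a space of vector polynomials. Subtracting the backward shift from the identity gives a map on this space with determinant one. That map contracts directions which are amplified on the cluster, so such directions cannot be too numerous.

Some cluster direction is therefore never strongly amplified. We change the matrix along it and show that the effect on everything observed is hidden by the tail's fluctuations. The change is nevertheless large enough to move $\sigma_1$.

## 4 Preliminaries

### 4.1 Polynomials

For a vector polynomial $p$ of degree at most $n$, and an interval $I$ with its uniform probability measure, the Nikolskii and Markov inequalities give

$$\sup_I\|p\|\le(n+1)\|p\|_{L^2(I)},\qquad \sup_I\|dp/dx\|\le\frac{2n^2}{|I|}\sup_I\|p\|.\tag{4}$$

We write $f[x,x']$ for the divided difference of $f$, which is the derivative when $x=x'$. The next lemma is proved in the Appendix.

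**Lemma 4 (Deflating Filter).** Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ with $\lambda_{\ell+1}\le\rho$. Let $\alpha,\rho,\mu>0$, $K\ge1$, $\epsilon,\zeta\in(0,\frac12]$ and $t=\mu(\rho/\mu)^\alpha$. There is a polynomial $p$ of degree $(1+\alpha)\ell+O_\alpha((K+\log\frac1\zeta)/\sqrt\epsilon)$ with $p(\mu)=1$ and

$$|p(\lambda_i)|\le\zeta\Big(1+\frac{\mu-\lambda_i}t\Big)^{-K}\qquad\text{whenever }\lambda_i\le\mu-\epsilon t.$$

### 4.2 Random Matrices

For real $D>b-1$, the $b\times b$ Wishart law with $D$ degrees of freedom has density proportional to $\det(B)^{(D-b-1)/2}e^{-\operatorname{tr}B/2}$ on $B\succ0$. It is orthogonally invariant, $\mathbb E\operatorname{tr}B=bD$, and for each fixed unit vector $e$ [12],

$$1/(e^TB^{-1}e)\sim\chi^2_{D-b+1}.\tag{5}$$

We also use Minami's estimate [13]. If independent uniform $[0,a]$ variables are added to the diagonal of a fixed symmetric $d\times d$ matrix, then a given interval $I$ contains two or more eigenvalues with probability $O((d|I|/a)^2)$.

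## 5 Upper Bounds

We prove the three parts of Theorem 3 in turn.

### 5.1 Krylov Iteration

**Part 1.** Put $\lambda_i=\sigma_i^2$ and apply Lemma 4 with $\mu=\lambda_1$ and $K=1$. The algorithm maximizes $\|A^Tz\|$ over unit vectors in a space containing $p(AA^T)A\pi$, where $\pi$ is Gaussian. This vector has coordinates $\sigma_ig_ip(\lambda_i)$ with $g$ Gaussian.

Eigenvalues above $\lambda_1-\epsilon t$ contribute at most $\epsilon t$ to its error. The others contribute at most $t\zeta^2\|g\|^2/g_1^2$. With probability $99/100$ we have $\|g\|^2/g_1^2=O(d)$. Take $\zeta^2$ to be a small multiple of $\epsilon/d$ and rescale $\epsilon$. The cost is $2\deg p+O(1)$.

**Part 2.** Form $M$ by adding independent uniform $[0,\epsilon\rho]$ variables to the diagonal of $AA^T$. Return the top $k$ Ritz vectors of $M$ from the Krylov space of one Gaussian vector $g$.

The eigenvalues of $M$ satisfy $\lambda_i\in[\sigma_i^2,\sigma_i^2+\epsilon\rho]$. Any two within distance $\Delta\le\epsilon\rho$ lie together in one of $O(d\epsilon\rho/\Delta)$ fixed intervals of length $2\Delta$. By Minami's estimate, all gaps exceed some $\Delta=\Omega(\epsilon\rho/d^3)$ with probability $0.995$. With the same probability, $\|g\|^2/\min_{j\le k}g_j^2=O(d^3)$ in the eigenbasis.

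For $j\le k$, take the filter of Lemma 4 with $\alpha=1$, $\mu=\lambda_j$, $K=k$ and tail bound $2\rho$, so that $t=2\rho$. Multiply it by

$$\prod_{i\le k,\ i\ne j}\frac{x-\lambda_i}{\lambda_j-\lambda_i},$$

which for $x\le\lambda_j$ has absolute value at most $(t/\Delta)^k(1+(\lambda_j-x)/t)^{k-1}$. Call the product $p_j$, and let $y_j=p_j(M)g/g_j$. Among its first $k$ coordinates, $y_j$ has a one in position $j$ and zeros elsewhere. For a suitable $\zeta=(\epsilon/d)^{O(k)}$,

$$\sum_{i':\,\lambda_{i'}\le\lambda_j-\epsilon t}(\lambda_j-\lambda_{i'})(y_j)_{i'}^2\le\epsilon t/k.$$

Let $y=\sum_{j\le i}a_jy_j$. The positive terms of $y^T(M-\lambda_i+\epsilon t)y$ total at least $\epsilon t\|a\|^2$. By Cauchy–Schwarz, the negative terms total at most $\epsilon t\|a\|^2$ in size. So the $i$th Ritz value lies in $[\lambda_i-\epsilon t,\lambda_i]$. Removing the perturbation leaves error at most $3\epsilon\rho$, and we rescale $\epsilon$. The degree is $2\ell+O(k\log(d/\epsilon)/\sqrt\epsilon)$.

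### 5.2 Debiased Simultaneous Iteration

**Part 3.** Put $\lambda_a=\sigma_a^2$. Then $X_i^TX_i=\sum_a\lambda_a^ig_ag_a^T$ for independent Gaussian $g_a\in\mathbb R^{\ell+1}$. Let $T_i$ be the sum over $a\le\ell$.

The rest of the sum has mean proportional to $I$. Its expected squared Frobenius deviation is at most $2(\ell+1)^2d\rho^{2i}$. So with probability $0.995$, the deviations for $i=j,j+1$ are at most $\xi/2$. Since $T_i$ is singular and positive semidefinite, $\|\hat Y_i-T_i\|\le\xi$.

Choose a unit $w_0$ orthogonal to $g_2,\dots,g_\ell$, independently of $g_1$. With probability $0.998$, both $|g_1^Tw_0|\ge10^{-3}$ and $\|X_0\|_F^2=O(d\ell)$. Then

$$\phi(w)\ge\phi(w_0)\ge\lambda_1-O(\xi)\ge\tfrac14.$$

Put $m_i=w^TT_iw$. The definition of $\phi$ gives $m_{j+1}\ge\phi(w)(m_j+\xi)$. The sequence $m_i$ is log-convex, so $m_{J+1}\ge\phi(w)m_J$ and $m_J\ge4^{-J}\xi$. Hence

$$\|A^Tz\|^2\ge\frac{m_{J+1}}{m_J+\rho^J\|X_0\|_F^2}\ge\lambda_1-O(\xi).$$

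As $j>\alpha+\gamma/2$, the error $O(\ell\rho^{j-\gamma/2})$ is at most $\rho^\alpha$ for large $C$. The cost is at most $(j+1)(\ell+1)+J$. ∎

## 6 Lower Bound

Write $c=c(\alpha,\gamma)$, and assume $\delta<1$ and $\beta\le\frac12$. We bound the success probability by $3\beta+o(1)$, which suffices after rescaling $\beta$. Set

$$m=\lfloor(c-\delta)\ell\rfloor+1\le(c-\delta/2)\ell,\qquad b=2m,\qquad n=2m+1,$$

$$\omega=\min\{\delta/8,\alpha/2\},\qquad r=\frac{\sqrt\rho}{4n^2},\qquad \eta=\rho^\omega\sqrt d.$$

We write $X\lesssim Y$ for $X\le\ell^{C'}Y$, with $C'$ depending only on $\alpha,\gamma,\delta,\beta$. The constant $C$ is chosen last, so that each quantity $\lesssim\rho^\omega$ below is $o(1)$ as $\ell\to\infty$.

### 6.1 The Hard Distribution

Let $\nu=\beta^2/(3\ln\ell)$. Let $f(s)\propto s^{\nu-1}e^{-s/2}$ and $F$ be the density and distribution function of $\chi^2_{2\nu}$. Directly from the density,

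$$F(s)\le(es/2)^\nu,\qquad F(as)\le a^\nu F(s)\quad(a\ge1).\tag{6}$$

Define $y$ by $F(y)=1-\beta$. Then $y\ge(2/e)\ell^{-6/\beta}$, so $h:=2\rho^\alpha/y\lesssim\rho^\alpha$.

Draw an $\ell\times\ell$ Wishart matrix $W$ with density

$$\pi(W)\propto\det(W)^{\nu-1}e^{-\operatorname{tr}W/2}.$$

Call $W$ *bounded* if $0\prec W\prec2\ell^3I$. This holds with probability $1-o(1)$. Put $\Lambda=I-hW$ for bounded $W$, and $\Lambda=I$ otherwise.

Let $\Sigma$ be the direct sum of $\Lambda^{1/2}$ and a diagonal matrix of size $d-\ell$. The diagonal entries are the $n$ Chebyshev nodes $x_1,\dots,x_n$ of $[0,\sqrt\rho]$, each repeated at least $d/(2n)$ times. The input is

$$A=O_1\Sigma O_2^T\in\mathcal A(d,\ell,\rho),$$

where $O_1,O_2$ are independent Haar orthogonal matrices.

Given the algorithm's output $z$, spend one more product to compute $\hat w=(1-\|A^Tz\|^2)/h$. For bounded $W$ we have $\hat w\ge\lambda_{\min}(W)$, and success means

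$$\hat w\le\lambda_{\min}(W)+y/2.\tag{7}$$

### 6.2 Reduction to Noisy Moments

Call $p\in\mathbb R[x]^b$ *left* if its first $m$ coordinates are even polynomials and its last $m$ are odd. Call it *right* if the parities are reversed. Multiplication by $x$ exchanges the two sides.

A *query space* is a direct sum $\mathcal Q=\mathcal Q_L\oplus\mathcal Q_R$ of spaces of left and right polynomials such that

$$\dim\mathcal Q\le m,\qquad \mathcal Q\subseteq\mathbb R^b+x\mathcal Q.$$

The backward shift $p\mapsto(p-p(0))/x$ is a nilpotent map on $\mathcal Q$, so elements of $\mathcal Q$ have degree below $m$. A pair $p,p'\in\mathbb R^b+x\mathcal Q$ is *admissible* if both are left or both are right.

For symmetric $b\times b$ matrices $Y=(Y_a)$ and $p=\sum_ap_ax^a$, define

$$[p,p']_Y=\sum_{a,a'}p_a^TY_{a+a'}p'_{a'}.$$

Admissible pairs involve only $Y_0,\dots,Y_{n-1}$. A *moment algorithm* adaptively requests values $[p,p']_Y$. On every run, all its requests must be admissible for one query space, which may depend on the run.

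The next two lemmas are proved in the Appendix.

**Lemma 5 (Simulation).** Let $G\sim\mathcal N(0,1)^{d\times b}$ and $Y_a=G^T\Sigma^aG$. For any algorithm making at most $m$ products with $A$, some moment algorithm produces the same joint law of $W$ and the output.

Let $\Gamma$ be the first $\ell$ rows of $G$. Then

$$Y_a=M_a+\sum_jx_j^aB_j,\qquad M_a=M_a(W,\Gamma)=\Gamma^T\Lambda^{a/2}\Gamma,$$

where the $B_j$ are independent Wishart matrices.

**Lemma 6 (The Tail Hides Noise).** Let $\Xi_a$, for $a<n$, be independent standard Gaussians in the space of symmetric matrices with the Frobenius inner product. Adding $\eta(2r)^a\Xi_a$ to each $Y_a$ changes the law of $(W,Y)$ by $o(1)$ in total variation.

### 6.3 Main Perturbation Lemma

**Lemma 7 (Main Perturbation Lemma).** Fix a query space. There is a unit vector $v=v(W,\Gamma)$, smooth on an open set of full measure among pairs with bounded $W$. On this set there is a smooth family of maps

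$$\Psi_t(W,\Gamma)=(W',\Gamma'),\qquad W'=W+tvv^T,$$

defined whenever $W'$ is also bounded, with these properties:

1. $\Psi_t$ preserves $v$, has inverse $\Psi_{-t}$, and has Jacobian $1+o(1)$.
2. If $\|\Gamma\|_F\le\ell^2$, then $\|\Gamma'-\Gamma\|_F\lesssim\rho^\omega$.
3. If $\|\Gamma\|_F\le\ell^2$, there are symmetric $Z_a$ with $\|Z_a\|_F\lesssim\rho^\omega\eta(2r)^a$ such that, for all admissible pairs,
$$[p,p']_{M(W',\Gamma')}-[p,p']_{M(W,\Gamma)}=[p,p']_Z.$$

Properties 1 and 2 let us compare prior probabilities before and after the move. Property 3 says that its visible effect is far below the noise of Lemma 6.

#### Finding a direction that was missed

Let $\|\cdot\|_0$, $\|\cdot\|_+$ and $\|\cdot\|_-$ be the $L^2$ norms for the uniform probability measures on $[-r,r]$, $[1-2\ell^3h,1]$ and $[-1,-1+2\ell^3h]$. We choose one side $\mathcal V\in\{\mathcal Q_L,\mathcal Q_R\}$ and split it as $\mathcal V_{\rm hi}\oplus\mathcal V_{\rm lo}$ with $\dim\mathcal V_{\rm hi}<\ell$.

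*Case A: one side has dimension below $\ell$.* Take that side, with $\mathcal V_{\rm lo}=0$, and put $\kappa=1$.

*Case B: both sides have dimension at least $\ell$.* Then $c\ge2+\delta/2$, so $c\le2+2\alpha$ and $c\le1+\alpha+\gamma/2$. Thus $\kappa:=\rho^{c/2-1-\omega}\le1$ satisfies

$$h/\kappa\lesssim\rho^\omega,\qquad h/(\kappa r)^2\lesssim\rho^\omega\eta.\tag{8}$$

Use the inner product $\langle\cdot,\cdot\rangle=\langle\cdot,\cdot\rangle_0+r^2\kappa^2\langle\cdot,\cdot\rangle_+$. On each side, compress multiplication by $x^2$ to a symmetric operator. The *high* part is spanned by eigenvectors with eigenvalue above $2r^2$, and the *low* part by the rest. Since

$$\tfrac12r^2\kappa^2\|p\|_+^2\le\langle p,x^2p\rangle\le r^2\|p\|_0^2+r^2\kappa^2\|p\|_+^2,$$

we have

$$\|p\|_0\le\kappa\|p\|_+\ \text{ for high }p,\qquad \|p\|_+\le\tfrac2\kappa\langle p,p\rangle^{1/2}\ \text{ for low }p.\tag{9}$$

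Suppose both high parts had dimension at least $\ell$. Let $\mathcal H$ be the sum of an $\ell$-dimensional subspace of each. For $p=p_L+p_R\in\mathcal H$, the function $p_L^Tp_R$ is odd, so (9) gives

$$\|p\|_0\le\kappa(\|p\|_++\|p\|_-).$$

The quadratic form $\|p\|_+^2-\|p\|_-^2$ changes sign when $p_R$ does. It is therefore nonnegative on some $\ell$-dimensional subspace $\mathcal H_+\subset\mathcal H$.

Consider the map on $\mathcal Q$ given by

$$\Phi p=p-\frac{p-p(0)}x=\frac{(x-1)p+p(0)}x.$$

It is the identity minus a nilpotent map, so $\det\Phi=1$. Give $\mathcal Q$ the Euclidean norm

$$\|p\|_*^2=r^2\|p\|_0^2+\|p\|_+^2+\kappa^2\|p\|_-^2.$$

By (4), both $r\|\Phi p\|_0$ and $\|p(0)\|$ are $\lesssim\|p\|_0$. Using the second formula for $\Phi$ near $\pm1$,

$$\|\Phi p\|_*\lesssim\|p\|_0+h\|p\|_++\kappa\|p\|_-.$$

The right side is $\lesssim\kappa\|p\|_*$ on $\mathcal H_+$, is $\lesssim\|p\|_*$ on $\mathcal H$, and is $\lesssim\|p\|_*/r$ everywhere. Apply Hadamard's inequality in an orthonormal basis adapted to $\mathcal H_+\subset\mathcal H\subset\mathcal Q$, and take $\ell$th roots:

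$$1\lesssim\kappa\,r^{-(m/\ell-2)}\lesssim\rho^{\delta/4-\omega}\le\rho^\omega.$$

This is a contradiction. We take $\mathcal V$ to be a side whose high part has dimension below $\ell$.

#### Defining the map

By symmetry, assume $\mathcal V=\mathcal Q_L$. Put $\chi_i=0$ for $i\le m$ and $\chi_i=1$ for $i>m$. The $i$th coordinate of a left polynomial is $x^{\chi_i}$ times a polynomial in $\lambda=x^2$. For the rest of the proof we identify left polynomials with $\mathbb R[\lambda]^b$ in this way. Then

$$\mathcal V\subseteq\mathcal P:=\mathbb R^b+\lambda\mathcal V.$$

The backward shift $N$ in $\lambda$ maps $\mathcal P$ into $\mathcal V$. So for any $\theta$, every $p\in\mathcal P$ can be written as

$$p=p(\theta)+(\lambda-\theta)w,\qquad w=\sum_{a\ge0}\theta^aN^{a+1}p\in\mathcal V.\tag{10}$$

Split $\Gamma=[\Gamma_L,\Gamma_R]$ into halves and let $\tilde\Gamma=[\Gamma_L,\Lambda^{1/2}\Gamma_R]$. The *evaluation map* $E:\mathcal P\to\mathbb R^\ell$ is $Ep=\sum_a\Lambda^a\tilde\Gamma p_a$. It satisfies $[p,p']_M=(Ep)^TEp'$. By induction on degree, it is the unique linear map with

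$$E|_{\mathbb R^b}=\tilde\Gamma,\qquad E(\lambda w)=\Lambda Ew\quad(w\in\mathcal V).\tag{11}$$

Let $v$ be the normalized component of the first coordinate vector orthogonal to $E\mathcal V_{\rm hi}$. It is smooth wherever $E$ is injective on $\mathcal V_{\rm hi}$ and this component is nonzero.

These conditions hold off the zero set of a polynomial in $(W,\tilde\Gamma)$. To see that the polynomial is nonzero, take $W$ diagonal. The rows of $E$ are then functionals $p\mapsto g^Tp(\mu)$. Such functionals separate polynomials, and $\dim\mathcal V_{\rm hi}<\ell$, so rows $2,\dots,\ell$ alone can be made injective on $\mathcal V_{\rm hi}$.

Let $q_j$ be an orthonormal eigenbasis of $\mathcal V_{\rm lo}$, with eigenvalues $\theta_j\in[0,2r^2]$. Let $\mathcal R$ be the orthogonal complement of $\mathcal V_{\rm lo}$ in $\mathcal P$; in Case A, $\mathcal R=\mathcal P$. It contains $\mathcal V_{\rm hi}$, $\lambda\mathcal V_{\rm hi}$ and each $(\lambda-\theta_j)q_j$. Define

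$$\Lambda'=\Lambda-ht\,vv^T,\qquad E'|_{\mathcal R}=E|_{\mathcal R},\qquad E'q_j=(\Lambda'-\theta_j)^{-1}(\Lambda-\theta_j)Eq_j.$$

The relation $E'(\lambda w)=\Lambda'E'w$ holds for $w=q_j$ by construction. It holds on $\mathcal V_{\rm hi}$ because $v\perp E\mathcal V_{\rm hi}$. So $E'$ is the evaluation map of $\Lambda'$ and $\tilde\Gamma':=E'|_{\mathbb R^b}$. This determines $\Gamma'$, and hence $\Psi_t$.

#### Proof of Property 1

The restriction of $E$ to $\mathcal V_{\rm hi}$ is unchanged. So $v$ is unchanged, and $\Psi_{-t}$ inverts $\Psi_t$.

For the Jacobian, allow $E$ to be an arbitrary linear map, with defect $Sw=E(\lambda w)-\Lambda Ew$ on $\mathcal V$. We use two coordinate systems on pairs $(W,E)$.

The first is $(W,\tilde\Gamma,S)$, whose Jacobian is a nonzero constant. To see this, diagonalize $\Lambda$. On a row with eigenvalue $\mu$, the change of variables is dual to $(e,w)\mapsto e+(\lambda-\mu)w$. Composing with the fixed isomorphism $p\mapsto(p(0),Np)$ gives $(e-\mu w(0),\,w-\mu Nw)$, which has determinant one.

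The second is $(W,E|_{\mathcal R},S|_{\mathcal V_{\rm lo}})$. Since $Sq_j=E((\lambda-\theta_j)q_j)-(\Lambda-\theta_j)Eq_j$, its absolute Jacobian is

$$J(W)=\prod_j\det(\Lambda-\theta_j).$$

In the second system, add $tvv^T$ to $W$ and keep the other coordinates fixed. This is a volume-preserving shear, because $v$ depends only on $E|_{\mathcal R}$. It fixes all of $S$, and it restricts to $\Psi_t$ on $S=0$.

In the first system its derivative is therefore block triangular, so the restriction to $S=0$ has Jacobian $J(W)/J(W')$. Passing from $\tilde\Gamma$ to $\Gamma$ multiplies $J$ by $\det(\Lambda)^{b/4}$. Since $\|\Lambda-\Lambda'\|\lesssim h$, the ratio is $1+o(1)$.

#### Proof of Property 2

Define $c_j\in\mathbb R^b$ by $c_j^Te=\langle e,q_j\rangle$ for $e\in\mathbb R^b$. The $i$th basis vector stands for a monomial $x^{\chi_i}$, so $|(c_j)_i|\le2r^{\chi_i}$. As $q_j$ is orthogonal to $(\lambda-\theta_j)\mathcal V$, equation (10) gives

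$$\langle p,q_j\rangle=c_j^Tp(\theta_j)\qquad(p\in\mathcal P).\tag{12}$$

Put $u_j=(E'-E)q_j$, $e_j=v^TEq_j$ and $e'_j=v^TE'q_j$. The definition of $E'$ gives

$$(\Lambda'-\theta_j)u_j=ht\,e_jv,\qquad(\Lambda-\theta_j)u_j=ht\,e'_jv.\tag{13}$$

By (4) and (9), $\|Eq_j\|\lesssim\|q_j\|_+\le2/\kappa$. Also $|t|\le2\ell^3$. Hence

$$\|u_j\|\lesssim h/\kappa,\qquad|e_j|,|e'_j|\lesssim1/\kappa.\tag{14}$$

Since $\tilde\Gamma'-\tilde\Gamma=\sum_ju_jc_j^T$, we get $\|\Gamma'-\Gamma\|_F\lesssim h/\kappa\lesssim\rho^\omega$.

#### Proof of Property 3

For $p,p'\in\mathcal P$, define the scalar polynomials $f_j=c_j^Tp$ and $g_i=c_i^Tp'$. By (12), the change in $(Ep)^TEp'$ is

$$\Delta(p,p')=\sum_jf_j(\theta_j)\,u_j^TE'p'+\sum_ig_i(\theta_i)\,u_i^TEp.$$

For $w\in\mathcal V$ we have $v^TEw=\sum_je_jc_j^Tw(\theta_j)$, and likewise for $E'$. Combining this with (10), (11) and (13),

$$u_j^TE'p'=u_j^T\tilde\Gamma'p'(\theta_j)+ht\,e_j\sum_ie'_i\,g_i[\theta_i,\theta_j],$$

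$$u_i^TEp=u_i^T\tilde\Gamma p(\theta_i)+ht\,e'_i\sum_je_j\,f_j[\theta_i,\theta_j].$$

The two double sums combine through the product rule

$$f_j(\theta_j)\,g_i[\theta_i,\theta_j]+f_j[\theta_i,\theta_j]\,g_i(\theta_i)=(f_jg_i)[\theta_i,\theta_j].$$

It follows that $\Delta(p,p')=\sum_{a,a'}p_a^T\tilde Z_{a+a'}p'_{a'}$, where

$$\tilde Z_a=\sum_j\theta_j^a\big(c_ju_j^T\tilde\Gamma'+\tilde\Gamma^Tu_jc_j^T\big)+ht\sum_{i,j}e_je'_i\,(\lambda^a)[\theta_i,\theta_j]\;c_jc_i^T.$$

Since $\Delta$ is symmetric, we may replace each $\tilde Z_a$ by its symmetric part. All $\theta_j$ lie in $[0,2r^2]$, so $|(\lambda^a)[\theta_i,\theta_j]|\le a(2r^2)^{a-1}$. By (14) and (8), for $a<n$,

$$|(\tilde Z_a)_{ii'}|\lesssim\frac h{(\kappa r)^2}(2r)^{2a+\chi_i+\chi_{i'}}\lesssim\rho^\omega\eta\,(2r)^{2a+\chi_i+\chi_{i'}}.$$

In Case A, simply $\tilde Z_a=0$. Now set $(Z_{2a+\chi_i+\chi_{i'}})_{ii'}=(\tilde Z_a)_{ii'}$. This handles all pairs in $\mathcal P$, which include the admissible left pairs.

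The right elements of $\mathbb R^b+x\mathcal Q$ are sums of a right constant $e$ and a polynomial $xw$ with $w\in\mathcal V$. The identities

$$[e,xw]=[xe,w],\qquad[xw,xw']=[w,x^2w']$$

reduce their brackets to pairs in $\mathcal P$, except for pairs of right constants. Those involve only the lower right block of $Z_0$, which is still unassigned. Set it to $\Gamma_R'^T\Gamma_R'-\Gamma_R^T\Gamma_R$. Its norm is $\lesssim h/\kappa\lesssim\rho^\omega\eta$, by (8) in Case B and by $h\lesssim\rho^{2\omega}$ in Case A. Set all remaining entries to zero. ∎

### 6.4 Proof of Theorem 1

By Lemmas 5 and 6, it suffices to consider a moment algorithm run on the noisy moments. Its output satisfies $\hat w\ge\lambda_{\min}(W)$ with probability $1-o(1)$. Let the transcript $\tau$ include its coins, its answers and the matrices $B_j$.

**The posterior.** Given the $B_j$, each answer is equivalent to a linear measurement of

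$$U=\mu(W,\Gamma)+\Xi,\qquad\mu(W,\Gamma)=\Big(\frac{M_a(W,\Gamma)}{\eta(2r)^a}\Big)_{a<n}.$$

Orthonormalize the measurements in order. Given $(W,\Gamma)$ and the past, each new one has standard Gaussian noise. Let $P_\tau$ project onto their span. Then $P_\tau U$ is determined by $\tau$, and the conditional density of $(W,\Gamma)$ given $\tau$ is proportional to

$$\pi(W)\,e^{-\|\Gamma\|_F^2/2}\,e^{-\|P_\tau(U-\mu(W,\Gamma))\|^2/2}.\tag{15}$$

**One Schur complement remains random.** Apply Lemma 7 to the query space of $\tau$, and put

$$s=1/(v^TW^{-1}v)\ \ge\ \lambda_{\min}(W).$$

Where $v$ is undefined, use any unit vector. Draw $s'\sim f$ independently of everything else. Consider the map

$$(W,\Gamma,s')\longmapsto\big(\Psi_{s'-s}(W,\Gamma),\ s\big).\tag{16}$$

By the Sherman–Morrison formula, $\Psi_t$ changes $s$ to $s+t$, and $W+tvv^T\succ0$ exactly when $s+t>0$. So (16) exchanges $s$ and $s'$, and it is an involution on its domain. Using $t=s'-s$ as the last coordinate shows that its absolute Jacobian is that of $\Psi_t$. Moreover $\det W'=(s'/s)\det W$ and $\operatorname{tr}W'=\operatorname{tr}W+s'-s$, so

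$$\pi(W')f(s)=\pi(W)f(s').$$

With probability $1-o(1)$, the vector $v$ is defined and

$$\|W\|<\ell^3,\qquad s'<\ell^3,\qquad\|\Gamma\|_F\le\ell^2,\qquad\|P_\tau(U-\mu)\|\le\ell^2.$$

The last bound holds because $\Xi$ has $O(\ell^3)$ coordinates. On this event (16) is defined. Property 3 gives $\|P_\tau(\mu(W',\Gamma')-\mu(W,\Gamma))\|\lesssim\rho^\omega$. Together with Property 2, this shows that both Gaussian factors in (15) change by a factor $1+o(1)$.

Now change variables for each fixed $\tau$. For every event $\mathcal E$ determined by $\tau$ and every interval $I$,

$$\Pr[\mathcal E,\ s\in I]\ \ge\ \Pr[\mathcal E]\,\Pr[s'\in I]-o(1).\tag{17}$$

**Conclusion.** The bottom eigenvector of $W$ is uniform and independent of the eigenvalues. Its squared inner product with a fixed unit vector is at least $\ell^{-3}$ with probability $1-o(1)$. By (5) and (6),

$$\Pr[\lambda_{\min}(W)\le y]\le F(\ell^3y)+o(1)\le F(y)+2\beta^2+o(1).$$

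The events $\{s\le y\}$ and $\{\hat w\le y,\ s>y\}$ are disjoint. Up to probability $o(1)$, each implies $\lambda_{\min}(W)\le y$. Applying (17) to both,

$$F(y)+\beta\Pr[\hat w\le y]\le F(y)+2\beta^2+o(1).$$

Thus $\Pr[\hat w\le y]\le2\beta+o(1)$. Also, by (5) and (6),

$$\Pr[\lambda_{\min}(W)>y/2]\le1-F(y/2)\le\beta+o(1).$$

Success in (7) requires $\hat w\le y$ or $\lambda_{\min}(W)>y/2$. Its probability is therefore at most $3\beta+o(1)$. ∎

## Appendix

### Deflating Filter

*Proof of Lemma 4.* Scale so that $\mu=1$ and $t=\rho^\alpha$. We use the Chebyshev bound $T_J(1+u)\ge2^{J\sqrt u-1}$ for $0<u\le1$.

If $\rho>\frac12$, then $t\ge2^{-\alpha}$. A Chebyshev polynomial for $[0,1-2^{-\alpha}\epsilon]$, normalized at $1$, is at most $\zeta(1+2^\alpha)^{-K}$ in size on that interval at degree $O_\alpha((K+\log\frac1\zeta)/\sqrt\epsilon)$.

Otherwise, let $T$ be the Chebyshev polynomial for $[1-t,1-\epsilon t]$, normalized at $1$. Choose its degree $J=O((K+\log\frac1\zeta)/\sqrt\epsilon)$ so that $|T|\le\zeta2^{-K}$ on that interval. On $[0,1]$ we have $|T|\le(8/t)^J$. Put

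$$p(x)=x^L\,T(x)\prod_{i:\ \rho<\lambda_i<1-t}\frac{x-\lambda_i}{1-\lambda_i},\qquad L=\big\lceil\alpha(\ell+J+K)+3J+K+\log_2\tfrac1\zeta\big\rceil.$$

The product has at most $\ell$ factors. On $[1-t,1-\epsilon t]$, every factor other than $T$ is at most one. At eigenvalues in $(\rho,1-t)$, $p$ vanishes. On $[0,\rho]$,

$$|p|\le\rho^L(8/t)^Jt^{-\ell}\le\zeta(t/2)^K.\qquad∎$$

### Simulation

*Proof of Lemma 5.* We sample $O_1$ and $O_2$ lazily, following [6]. For each, keep a list of *hidden* vectors and their *visible* images. Given the history, the rotation is a uniformly random isometry between the orthogonal complements of the two lists. This remains true after evaluating it, or its inverse, at a vector chosen from the history.

Represent each hidden vector as $\sum_ip_i(\Sigma)g_i$, where the $g_i$ are the columns of $G$. Use left polynomials for $O_1$ and right polynomials for $O_2$. Inner products within a list are then values $[p,p']_Y$.

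Consider a request for $A^Tu$. If $u$ leaves the span of the visible left list, the preimage of its new unit component is uniform among unit vectors orthogonal to the hidden left list. Generate this preimage by projecting and normalizing an unused column among the first $m$ of $G$. The coefficients require only inner products. This expresses $O_1^Tu$ by a left polynomial $p\in\mathbb R^b+x\mathcal Q$, which we add to $\mathcal Q_L$.

The answer is the image under $O_2$ of the hidden vector represented by $xp$. Inner products give its component in the span of the right list and the length of the remainder. The visible direction of the remainder is uniform in the orthogonal complement of the visible right list, and we draw it with fresh coins.

Requests for $Au$ are symmetric. Each product adds at most one dimension to $\mathcal Q$, and all requested pairs are admissible. If the supplied values are inconsistent with inner products, as may happen with noise, the simulation stops and outputs $+\infty$. ∎

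### The Tail Hides Noise

*Proof of Lemma 6.* Let $L_j(x)=\sum_aL_{ja}x^a$ be the Lagrange polynomials of the nodes. For Chebyshev nodes, $|L_j|\le2$ on $[0,\sqrt\rho]$. Repeated use of Markov's inequality gives $|L_{ja}|(2r)^a\le2/a!$. Set

$$\Delta_j=\eta\sum_aL_{ja}(2r)^a\Xi_a.$$

Then $\sum_jx_j^a\Delta_j=\eta(2r)^a\Xi_a$ for all $a<n$. So adding the noise is the same as replacing each $B_j$ by $B_j+\Delta_j$.

Let $B$ be Wishart with $D\ge d/(2n)$ degrees of freedom. Fix a symmetric $\Delta$ with eigenvalues $\delta_i$ and unit eigenvectors $u_i$. The density of $B$ is continuously differentiable on all symmetric matrices. Its logarithmic derivative in direction $\Delta$ is

$$\tfrac12\sum_i\delta_i\big((D-b-1)\,u_i^TB^{-1}u_i-1\big).$$

By (5), each expression in parentheses has mean zero and variance $2/(D-b-3)$. Integrating along the shift, the total variation distance between $B$ and $B+\Delta$ is $O(\sum_i|\delta_i|/\sqrt D)$. Summing over $j$ and averaging over $\Xi$ gives distance $\lesssim\eta/\sqrt d=\rho^\omega$. ∎
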